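# A SHORT PROOF OF THE GRÖTSCHEL–JÜNGER–REINELT FACET THEOREM FOR THE LINEAR ORDERING POLYTOPE

Claude

*Autonomous unpublished manuscript*

Grötschel, Jünger and Reinelt gave a nonredundant partial description of the linear ordering polytope by a minimal equation system and four classes of facets. These come from single arcs, 3-dicycles, simple fences, and those simple Möbius ladders in which the defining dicycles have length three or four, consecutive dicycles share exactly one arc, and the dicycles through any node are consecutive. Their paper only sketches the proof for the last class. We give a short and complete proof of the whole theorem, with no lifting lemma and no case analysis of the shape of a ladder.

*Key words:* Linear Ordering Polytope, Facets, Feedback Arc Sets, Fences, Möbius Ladders.

## 1. Introduction and notation

This note returns to the paper of Grötschel, Jünger and Reinelt (1985), cited below as GJR. Its aim is a short, self-contained proof of their main result, Theorem (3.14) there and Theorem (3.9) here.

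The difficult part concerns Möbius ladders. For any two nonadjacent nodes one needs a minimum feedback arc set whose removal leaves no dipath between them. GJR list such sets for ladders of 4-dicycles whose common arcs form a matching. For their general class they refer to a case distinction which they do not carry out. We argue indirectly instead. If some dipath between the two nodes always survived, its direction could not change as the feedback arc set travels round the ladder. But a single construction destroys all dipaths in a prescribed direction.

Our linear algebra is collected in one criterion, for which we claim no novelty. Its two devices, exchanging consecutive nodes and moving the deleted arc round a dicycle, occur in the proof of Theorem (3.11) of GJR. Its use of critical dicycles is modelled on the critical edges of Chvátal (1975). Sufficient conditions for a digraph to induce a facet were also formulated by Nalivaiko (1997) and by Girlich, Kovalev and Nalivaiko (1998), two preprints of which we have seen only the abstracts; see also Fiorini (2006a). Möbius ladders are treated in the monograph of Reinelt (1985). Fiorini (2006b) obtains generalizations of their inequalities from $\{0,\frac12\}$-cuts, triangulated surfaces and matching theory. We share with these works the picture of a ladder as a Möbius band, but use none of their results.

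Let $D_n=(V,A_n)$ be the complete digraph on $n\ge2$ nodes. A linear ordering of $V$ is represented by the vector $x\in\{0,1\}^{A_n}$ with $x_{uv}=1$ exactly when $u$ precedes $v$. The convex hull of these vectors is the *linear ordering polytope* $P^n_{\mathrm{LO}}$. We write $x(A)=\sum_{e\in A}x_e$ and $B+e=B\cup\{e\}$. Dicycles are regarded as arc sets.

For $A\subseteq A_n$ let $V(A)$ be the set of ends of arcs of $A$. Two different nodes are *nonadjacent* if no arc of $A$ joins them in either direction. A *feedback arc set* of $A$ is a set $F\subseteq A$ such that $A\setminus F$ is acyclic, and $\tau(A)$ is the minimum size of such a set. The *back arcs* of an ordering are the arcs $(u,v)\in A$ for which $v$ precedes $u$. An ordering *extends* $A\setminus F$ if all its back arcs lie in $F$.

## 2. Dimension and valid inequalities

Call $d\in\mathbb R^{A_n}$ *symmetric* if $d_{uv}=d_{vu}$ for all $u\ne v$.

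**(2.1) Theorem.** *The function $d^Tx$ is constant on $P^n_{\mathrm{LO}}$ if and only if $d$ is symmetric. The $\binom n2$ equations*

$$x_{uv}+x_{vu}=1,\qquad \{u,v\}\subseteq V,\ u\neq v, \tag{2.2}$$

*form a minimal equation system, and $\dim P^n_{\mathrm{LO}}=\binom n2$.*

**Proof.** Every ordering satisfies (2.2), and the left-hand sides form a basis of the symmetric vectors. Conversely, if $u$ immediately precedes $v$, exchanging them decreases $d^Tx$ by $d_{uv}-d_{vu}$. So $d$ is symmetric if $d^Tx$ is constant. □

The back arcs of any ordering form a feedback arc set. Hence

$$x(A)\le |A|-\tau(A) \tag{2.3}$$

is valid for $P^n_{\mathrm{LO}}$, and we also have the following.

**(2.4) Remark.** Let $F$ be a minimum feedback arc set of $A$. An ordering extending $A\setminus F$ has exactly $F$ as its set of back arcs, so it satisfies (2.3) with equality. In particular, if $(s,t)\in F$, then $A\setminus F$ contains no dipath from $s$ to $t$. □

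We shall apply (2.3) to single arcs, to 3-dicycles, and to the following two kinds of arc sets.

A *simple $k$-fence*, $k\ge3$, has $2k$ different nodes $u_1,\dots,u_k,w_1,\dots,w_k$. Its $k^2$ arcs are the *pales* $(u_i,w_i)$ and the *pickets* $(w_i,u_j)$, $i\ne j$.

Now let $k\ge3$ be odd, and let $M$ be the union of different dicycles $C_1,\dots,C_k$ of $D_n$, indexed modulo $k$. We call $M$ a *ladder* if the following conditions hold.

(2.5) Each $C_j$ has length three or four.

(2.6) $C_j$ and $C_{j+1}$ share exactly one arc, the *rung* $e_j$.

(2.7) For each $j$, the set $M\setminus B_j$ contains $C_j$ and no other dicycle, where
$$B_j=\{e_{j+1},e_{j+3},\dots,e_{j+k-2}\}.$$

(2.8) $\tau(M)=(k+1)/2$.

(2.9) No node has both indegree one and outdegree one in $M$.

(2.10) For each node, the indices of the dicycles $C_j$ through it are cyclically consecutive.

Every arc set in Theorem (3.13) of GJR is a ladder in this sense. Conditions (2.7) and (2.8) are their axioms (2.13) and (2.14) for a Möbius ladder, and (2.9) is their definition of "simple". Conditions (2.5), (2.6) and (2.10) express their hypotheses (3.13.1)–(3.13.3).

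## 3. Facets of $P^n_{\mathrm{LO}}$

We begin with the criterion. A dicycle $C\subseteq A$ is *critical* if it is the only dicycle of $A\setminus B$ for some $B\subseteq A$ with $|B|=\tau(A)-1$. In that case $B+e$ is a minimum feedback arc set for every $e\in C$.

**(3.1) Lemma.** *Let $A\subseteq A_n$ be nonempty and without antiparallel arcs. Assume the following.*

(a) *For any nonadjacent $u,v\in V(A)$ there is a minimum feedback arc set $F$ such that $A\setminus F$ has no dipath from $u$ to $v$ and none from $v$ to $u$.*

(b) *Any two different arcs of $A$ are linked by a sequence of critical dicycles in which consecutive members share an arc.*

*Then (2.3) defines a facet of $P^n_{\mathrm{LO}}$.*

**Proof.** The face defined by (2.3) is nonempty by (2.4). Let $d^Tx$ be constant on it, and put $\delta_{uv}=d_{uv}-d_{vu}$.

Let $u,v\in V$ be nonadjacent and take $F$ as in (a). If $u$ or $v$ is outside $V(A)$, any minimum feedback arc set will do. Extend $A\setminus F$ by listing first the other nodes that have a dipath to $u$ or $v$ in $A\setminus F$, then $u$ and $v$, and then the rest. Both orders of $u$ and $v$ are possible, and by (2.4) both give points of the face. Thus $\delta_{uv}=0$.

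It follows that the value of $d^Tx$ at an ordering with back arc set $F$ is a constant minus $\delta(F)$. So $\delta(F)$ is the same for all minimum feedback arc sets. The sets $B+e$ show that $\delta$ is constant on each critical dicycle. By (b), it takes a single value $\mu$ on $A$.

Hence $d-\mu a$ is symmetric, where $a$ is the incidence vector of $A$. Since $a$ itself is not symmetric, (2.1) shows that the face has codimension one. □

**(3.2) Proposition.** *Every inequality $x_{uv}\le1$, equivalently $x_{vu}\ge0$, defines a facet of $P^n_{\mathrm{LO}}$. So does $x(C)\le2$ for every 3-dicycle $C$ of $D_n$.*

**Proof.** For a single arc, $\tau=0$ and both conditions of (3.1) are vacuous. For a 3-dicycle, $\tau=1$, condition (a) is vacuous, and (b) holds with $B=\emptyset$. □

**(3.3) Theorem.** *For every simple $k$-fence $A\subseteq A_n$, $k\ge3$, the inequality $x(A)\le k^2-k+1$ defines a facet of $P^n_{\mathrm{LO}}$.*

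**Proof.** Let $C_{ij}$ be the dicycle through $u_i,w_i,u_j,w_j$. No two of these dicycles share a picket. A feedback arc set that spares exactly $r$ pales therefore has at least $k-r+\binom r2\ge k-1$ arcs.

Deleting the $l$-th pale makes $u_l$ a sink and $w_l$ a source. So deleting all pales but the $i$-th and $j$-th leaves $C_{ij}$ as the only dicycle. Thus $\tau(A)=k-1$ and every $C_{ij}$ is critical. These dicycles cover $A$, and $C_{ij}$ shares a pale with $C_{il}$, which gives (3.1)(b).

A nonadjacent pair in $V(A)$ is of the form $u_i,u_j$ or $w_i,w_j$. Delete all pales except one whose index differs from $i$ and $j$. The pair then consists of two sinks or two sources, which gives (3.1)(a). □

We turn to a ladder $M$. By (2.7) and (2.8), each $C_j$ is critical, and each $B_j+e$ with $e\in C_j$ is a minimum feedback arc set. To number the nodes along the boundary of the Möbius band, define for every integer $i$

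$$z_i=\begin{cases}\text{the tail of }e_i&\text{if $i$ is odd,}\\ \text{the head of }e_i&\text{if $i$ is even.}\end{cases}$$

Since $k$ is odd, the two ends of $e_i$ are $z_i$ and $z_{i+k}$. We call $i$ a *position* of the node $z_i$, and regard positions as points of the circle $\mathbb Z_{2k}$.

**(3.4) Lemma.** *A ladder $M$ has no antiparallel arcs, and the positions of each node of $V(M)$ form a nonempty interval of $\mathbb Z_{2k}$. Moreover,*

$$M=\{(z_i,z_{i+k}) \mid i\text{ odd}\}\ \cup\ \{(z_i,z_{i\pm1})\mid i\text{ even},\ z_i\ne z_{i\pm1}\}. \tag{3.5}$$

*The dicycle $C_j$ consists of $e_{j-1}$, $e_j$, the arc joining $z_{j-1}$ and $z_j$, and the arc joining $z_{j+k-1}$ and $z_{j+k}$. Either of the last two is omitted if its ends coincide.*

**Proof.** First, $C_j$ has no chord. Suppose that $(s,t)\in M\setminus C_j$ has both ends on $C_j$. It forms a new dicycle with a part of $C_j$, so $(s,t)\in B_j$ by (2.7). Let $e$ be the arc of $C_j$ entering $s$. Then $M\setminus(B_j+e)$ contains a dipath from $s$ to $t$, contrary to (2.4). In particular, $M$ has no antiparallel arcs.

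Next, $C_j$ and $C_{j+1}$ share no node besides the ends of $e_j$. By (2.5), a further common node would be joined to an end of $e_j$ by an arc of $C_j$. By (2.6), that arc would be a chord of $C_{j+1}$.

Let $v\in V(M)$. By (2.9) and (2.10), the dicycles $C_j$ through $v$ are consecutive and there are at least two of them. The preceding paragraph now has two consequences. The rungs at $v$ are consecutive, say $e_g,\dots,e_h$ with $0\le h-g<k$; and whenever $v$ lies on $C_j$, it is an end of $e_{j-1}$ or $e_j$.

Adding $k$ to $g$ and $h$ if necessary, assume $v=z_g$. The rungs $e_i\in C_i$ and $e_{i+1}\in B_i$ are different arcs of the dicycle $C_{i+1}$, so a common end is the head of one and the tail of the other. Therefore $v=z_g=z_{g+1}=\dots=z_h$. There is no further position of $v$, since $g+k,\dots,h+k$ hold the other ends of these rungs.

Finally, every node of $C_j$ is an end of $e_{j-1}$ or $e_j$. So $C_j$ passes from the head of either rung to the tail of the other in at most one step. This is the stated description of $C_j$, and (3.5) follows. □

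The next lemma destroys all dipaths in one prescribed direction.

**(3.6) Lemma.** *Let $M$ be a ladder and let $u,v\in V(M)$ be different. There are $j$ and $e\in C_j$ such that $M\setminus(B_j+e)$ has no dipath from $u$ to $v$.*

**Proof.** Choose integers $q,p$ with $u=z_q$, $v=z_p$ and $|p-q|$ minimum. Numbering the ladder backwards replaces $C_j,B_j,e_i,z_i$ by $C_{1-j},B_{1-j},e_{-i},z_{-i}$. We may therefore assume $q<p\le q+k$, and then $z_{q+1}\ne u$. Put

$$F=\begin{cases}B_q+e_q&\text{if $q$ is odd,}\\ B_{q+1}+(z_q,z_{q+1})&\text{if $q$ is even.}\end{cases}$$

This set has the required form, and it contains $e_i$ for every odd $i$ with $q-k<i\le q$. Call a node *reachable* if it is $u$ or if $M\setminus F$ has a dipath from $u$ to it.

The node $z_{q-k}$ is not reachable. For odd $q$ this follows from (2.4), since $(u,z_{q-k})=e_q\in F$. For even $q$ it holds because $(z_{q-k},u)=e_q$ belongs to the acyclic set $M\setminus F$.

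Let $r$ be the largest integer below $q$ for which $z_r$ is not reachable. Thus $r\ge q-k$. Put $X=\{z_{r+1},\dots,z_q\}$. Since $z_r\ne z_{r+1}$ and $z_q\ne z_{q+1}$, Lemma (3.4) shows that all positions of nodes of $X$ are among $r+1,\dots,q$ modulo $2k$. In particular, $v\notin X$.

By (3.5), an arc of $M$ leaving $X$ must be one of the following:

- a rung $e_i$ with $i$ odd and $r<i\le q$;
- the arc $(z_q,z_{q+1})$, with $q$ even;
- the arc $(z_{r+1},z_r)$.

Arcs of the first two kinds belong to $F$. The last is not in $M\setminus F$, since $z_{r+1}$ is reachable and $z_r$ is not. So no arc of $M\setminus F$ leaves $X$, and $v$ is not reachable. □

**(3.7) Theorem.** *For every ladder $M\subseteq A_n$, as defined by (2.5)–(2.10), the inequality*

$$x(M)\le|M|-\frac{k+1}2$$

*defines a facet of $P^n_{\mathrm{LO}}$.*

**Proof.** There are no antiparallel arcs, and the critical dicycles $C_1,\dots,C_k$ give (3.1)(b). To verify (3.1)(a), let $u,v\in V(M)$ be nonadjacent.

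*At most one $C_j$ passes through both $u$ and $v$.* Let $I_u$ and $I_v$ be their intervals of positions. No rung joins $v$ to $u$ or to itself, so $I_u$, $I_v$ and $I_v+k$ are pairwise disjoint. If $u$ and $v$ lie on $C_j$, they are opposite nodes of a 4-dicycle, so $\{u,v\}$ is $\{z_{j-1},z_{j+k}\}$ or $\{z_j,z_{j+k-1}\}$. Then $I_u$ and $I_v+k$ abut between positions $i-1$ and $i$ for some $i\equiv j\pmod k$. These two intervals miss $I_v$, so they do not cover the circle and can abut only once. This proves the assertion. Fix $m$ such that no $C_j$ other than $C_m$ passes through both nodes.

Suppose now that every set $M\setminus(B_j+e)$, $e\in C_j$, has a dipath between $u$ and $v$ in some direction. If $M\setminus B_j$ has dipaths in both directions, they form a closed walk. All its arcs lie on dicycles, hence on $C_j$, and so $C_j$ passes through $u$ and $v$. For $j\not\equiv m$, therefore, exactly one direction occurs in $M\setminus B_j$. The identity

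$$B_j+e_j=B_{j+2}+e_{j+1} \tag{3.8}$$

shows that it is the same direction for $j=m+2,\,m+4,\dots,m+2(k-1)$. As $k$ is odd, these are all the indices other than $m$. Name the nodes so that this direction is from $u$ to $v$.

By (3.8) with $j=m-2$ and $j=m$, both acyclic sets $M\setminus(B_m+e_{m-1})$ and $M\setminus(B_m+e_m)$ have a dipath from $u$ to $v$. If $M\setminus B_m$ had a dipath from $v$ to $u$, the two nodes would be opposite on the 4-dicycle $C_m$. The half of $C_m$ from $v$ to $u$ would contain only one of the opposite arcs $e_{m-1},e_m$. It would thus survive in one of the two acyclic sets, which is impossible.

Hence every $M\setminus(B_j+e)$, $e\in C_j$, has a dipath from $u$ to $v$. This contradicts (3.6), so (3.1)(a) holds. □

We can now state the full result. Each arc set contributes one inequality, however its nodes or dicycles are numbered.

**(3.9) Theorem.** *For $n\ge2$, the equations (2.2) form a minimal equation system for $P^n_{\mathrm{LO}}$, and the following inequalities define pairwise different facets:*

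$$x_{uv}\ge0\qquad\text{for all }(u,v)\in A_n, \tag{3.10}$$

$$x(C)\le2\qquad\text{for all 3-dicycles }C\subseteq A_n, \tag{3.11}$$

$$x(A)\le k^2-k+1\qquad\text{for all simple $k$-fences }A\subseteq A_n,\ k\ge4, \tag{3.12}$$

$$x(M)\le|M|-\frac{k+1}2\qquad\text{for all }M\subseteq A_n\text{ satisfying (2.5)–(2.10), $k\ge3$ odd.} \tag{3.13}$$

*Together with (2.2), they form a nonredundant partial description of $P^n_{\mathrm{LO}}$.*

**Proof.** By (2.1), (3.2), (3.3) and (3.7), only distinctness and nonredundancy remain. Read (3.10) as $x_{vu}\le1$. Every listed inequality then has the form (2.3) for an arc set without antiparallel arcs. If two such sets, with incidence vectors $a$ and $a'$, give the same facet, then $a-\mu a'$ is symmetric for some $\mu>0$. So $a_{uv}-a_{vu}$ and $a'_{uv}-a'_{vu}$ always have the same sign, and the two sets are equal.

No arc set belongs to two classes. Indeed, $\tau=0$ in the first class, $\tau=1$ in the second, and $\tau\ge2$ in the others. A fence in (3.12) has $\tau\ge3$ and $(\tau+1)^2$ arcs. A ladder has at most $3(2\tau-1)$ arcs by (3.5), and $(\tau+1)^2-3(2\tau-1)=(\tau-2)^2>0$ for $\tau\ge 3$.

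A relative interior point of one of these facets satisfies all the other inequalities strictly. Moving it slightly across the facet, within (2.2), shows that the corresponding inequality cannot be omitted. No equation can be omitted either, because changing one entry of a vertex from 1 to 0 violates one equation and no other constraint. □

## 4. Final remarks

Theorem (3.9) differs in two details from the printed Theorem (3.14) of GJR. We include both orientations of each triangle. We also use the right-hand side $|M|-(k+1)/2$ of their Theorem (3.13); the value $3k-(k+1)/2$ in their formula (3.19) agrees with it only when $|M|=3k$. As in their list, 3-fences are left out of (3.12) because they are ladders. Their general lifting lemma and their results on inequalities that do not define facets are not part of that theorem, and are neither used nor reproved here.

Condition (2.10) enters the proof only through Lemma (3.4). GJR expected it to be superfluous, but Nalivaiko (1997) reports that the facet property can fail when it is relaxed.

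The fence inequalities were found independently by Cohen and Falmagne (1990). For their extensions to stability-critical and weighted graphs, see Koppen (1995) and Doignon, Fiorini and Joret (2006).

## References

V. Chvátal, "On certain polytopes associated with graphs", *Journal of Combinatorial Theory B* 18 (1975) 138–154.

M. Cohen and J.-C. Falmagne, "Random utility representation of binary choice probabilities: a new class of necessary conditions", *Journal of Mathematical Psychology* 34 (1990) 88–94.

J.-P. Doignon, S. Fiorini and G. Joret, "Facets of the linear ordering polytope: a unification for the fence family through weighted graphs", *Journal of Mathematical Psychology* 50 (2006) 251–262.

S. Fiorini, "How to recycle your facets", *Discrete Optimization* 3 (2006a) 136–153.

S. Fiorini, "{0, 1/2}-cuts and the linear ordering problem: surfaces that define facets", *SIAM Journal on Discrete Mathematics* 20 (2006b) 893–912.

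E. Girlich, M. Kovalev and V. Nalivaiko, "A note on an extension of facet-defining digraphs", Preprint 98-23, Otto-von-Guericke-Universität (Magdeburg, 1998).

M. Grötschel, M. Jünger and G. Reinelt, "Facets of the linear ordering polytope", *Mathematical Programming* 33 (1985) 43–60.

M. Koppen, "Random utility representation of binary choice probabilities: critical graphs yielding critical necessary conditions", *Journal of Mathematical Psychology* 39 (1995) 21–39.

V. Nalivaiko, "The linear ordering polytope", Preprint 97-39, Otto-von-Guericke-Universität (Magdeburg, 1997).

G. Reinelt, *The linear ordering problem: Algorithms and applications* (Heldermann, Berlin, 1985).
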